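# The Computational Limits of Adversarial Influence Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adversarial influence function (AIF) replaces an NP-hard robust optimization problem by a closed-form expansion in the attack size $\varepsilon$. In this paper, we determine how much more accurate any efficient method can be, uniformly in the input dimension, for $\ell_\infty$ attacks on losses that are convex and quadratic in the input. Under a margin condition on the input gradient with exponent $a\in[0,2]$, the AIF approximates the robust optimizer with error $O(\varepsilon^{(3a+2)/(a+2)})$, and improving this by more than a constant factor is NP-hard. When the coordinates of the gradient have bounded conditional densities, the AIF can be improved by exactly one order. Its error is $O(\varepsilon^2)$, local search followed by one Newton step achieves $O(\varepsilon^3)$, and error $c\varepsilon^3$ is NP-hard, even for a scalar parameter. We obtain matching bounds for model sensitivity as well. The main tool is a landscape theorem: for an arbitrary bounded Hessian, all coordinatewise optimal attacks agree outside an expected $O(\varepsilon^2)$ fraction of the coordinates.

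## 1 Introduction

Adversarial training fits a model to the worst small perturbation of each input [12, 14]. For an input $x\in\mathbb R^m$, an output $y$ and a loss $l$, it seeks

$$\theta_\varepsilon\in\arg\min_{\theta\in\Theta}R_\varepsilon(\theta),\qquad R_\varepsilon(\theta):=\mathbb E\max_{\|\delta\|_\infty\le\varepsilon}l(\theta,x+\delta,y).\tag{1}$$

The inner maximization is NP-hard already for quadratic losses. Deng, Dwork, Wang and Zhang [10] proposed to avoid it by exploiting the smallness of $\varepsilon$. Their adversarial influence function $\mathcal I$ is the derivative of $\theta_\varepsilon$ at zero, and it has a closed form. It yields the approximation $\theta_\varepsilon\approx\theta_0+\varepsilon\mathcal I$, and with it an approximation of the *model sensitivity* $\mathcal S_\varepsilon:=R_0(\theta_\varepsilon)-R_0(\theta_0)$.

This raises the question of how far the smallness of $\varepsilon$ can be exploited. One might hope to reach error $O(\varepsilon^k)$ in polynomial time for every $k$. On the other hand, the hardness of the inner problem might return immediately after the first order. We show that the answer depends on how the input gradient $\nabla_xl$ is distributed, and we find the exact order in the following regimes.

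| Assumption on the input gradient | Error of the AIF | Best error in polynomial time |
|---|---|---|
| No coordinate vanishes | $\varepsilon$ | $\varepsilon$ |
| Margin exponent $a\in[0,2]$ | $\varepsilon^{(3a+2)/(a+2)}$ | $\varepsilon^{(3a+2)/(a+2)}$ |
| Bounded conditional densities | $\varepsilon^2$ | $\varepsilon^3$ |

The entries are worst-case errors for $\theta_\varepsilon$ over all input dimensions. They are sharp up to constant factors, where the last column assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For $\mathcal S_\varepsilon$, the bounds are multiplied by $\varepsilon$.

Section 2 describes the setting. Section 3 shows that the AIF is optimal under a margin condition. Section 4 contains our main results: the landscape theorem, the improved approximation, and the matching lower bound. Section 5 extends that lower bound to empirical optimizers. All proofs are in the appendix.

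### 1.1 Related work

**Expansions of robust optimization.** The closest work is [10]. Bartl et al. [5] derived first-order sensitivities of the value and the optimizer in Wasserstein robust optimization. Recently, Sauldubois [19] expanded the worst-case value to arbitrary order, with a construction of the higher-order terms that assumes a concavity condition and a gradient bounded away from zero. For ordinary influence functions, expansions of every order are available [11]. The robust expansions fix the problem and let the radius tend to zero. They do not determine what can be computed at a given radius when the dimension is large.

**Hardness and smoothed analysis.** Awasthi, Dutta and Vijayaraghavan [4] related $\ell_\infty$ robustness of quadratic classifiers to quadratic optimization over the cube and proved worst-case hardness. The first row of our table is in the same spirit. Our density assumption is a conditional version of the smoothed model of Beier and Vöcking [6]. Smoothed analyses of local search [2, 9] bound its running time when the couplings are random, whereas we bound its distance from the optimum when the couplings are arbitrary. Local search on the vertices of the cube was used as an attack in [17].

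**Random fields and local optima.** Our inner problem is the ground-state problem of an Ising model in a random field. Helmuth et al. [13] gave counting and sampling algorithms for such models on sparse graphs, with independent fields that are large in terms of the degree. Local optima have long been counted for random couplings, from [8] to the recent work [16]. Our landscape theorem allows correlated fields and assumes only an operator norm bound on the couplings. Its scale was suggested by the decay of the norms of random submatrices [18], although the proof does not use those estimates.

## 2 Setup and Notation

Let $\Theta\subset\mathbb R^d$ be compact and convex, and let $0<\varepsilon\le1$. We use an absolute attack radius, absorbing the scale factor $\mathbb E\|x\|_\infty$ of [10] into $\varepsilon$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\operatorname{dist}$ for Hamming distance, and we set $\operatorname{sgn}(0)=1$. We consider losses satisfying

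$$l(\theta,x+\delta,y)=l(\theta,x,y)+\frac1m\Big(g_\theta^T\delta+\frac12\delta^TA_\theta\delta\Big),\tag{2}$$

where $g_\theta=m\nabla_xl(\theta,x,y)$ is an integrable random vector and $A_\theta\succeq0$ is nonrandom. Both are twice continuously differentiable in $\theta$. The factor $1/m$ makes the loss an average over coordinates. Examples include generalized least squares and multi-output regression, $l=\|y-W_\theta x\|^2/(2m)$.

**Definition 2.1 (Regularity).** For $L\ge1$, the problem is *$L$-regular* if the following hold on $\Theta$.

1. The Hessian of $R_0$ is $L$-Lipschitz and satisfies $L^{-1}I\preceq\nabla^2R_0\preceq LI$, and $\Theta$ contains the unit ball around $\theta_0$.
2. The matrix $A_\theta$ and its first two derivatives along any unit vector have norm at most $L$.
3. The first two derivatives of $g_{\theta,j}$ along any unit vector are at most $L+\zeta_j$ in absolute value. Here $\zeta_j=\zeta_j(x,y)\ge0$, and $\bar\zeta:=\frac1m\sum_j\zeta_j$ satisfies $\mathbb E\bar\zeta\le\varepsilon^2$.

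Throughout, $C$ denotes a constant that depends only on $L$, and does so polynomially. In particular, it does not depend on $m$ or $d$. For bounded derivatives one takes $\zeta_j=0$. If the derivative bounds only have uniform exponential tails, item 3 holds with $L=O(\log(1/\varepsilon))$, and our upper bounds lose logarithmic factors.

By convexity, the inner maximum in (1) is attained at some $\delta=\varepsilon s$ with $s\in\{\pm1\}^m$. Hence

$$R_\varepsilon(\theta)=R_0(\theta)+\varepsilon\,\mathbb E\max_s\phi_s(\theta),\qquad\phi_s(\theta):=\frac1m\Big(g_\theta^Ts+\frac\varepsilon2s^TA_\theta s\Big).\tag{3}$$

Let $K_\theta$ be $\varepsilon A_\theta$ with its diagonal set to zero. Then $\|K_\theta\|\le L\varepsilon$, and the adversary maximizes $g_\theta^Ts+\frac12s^TK_\theta s$. Flipping $s_j$ changes this objective by $-2s_j(g_\theta+K_\theta s)_j$.

With $H=\nabla^2R_0(\theta_0)$, the population form of the AIF formula in [10, Theorem 4.1] is

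$$\mathcal I:=-H^{-1}\,\mathbb E\,\frac1m\sum_{j=1}^m\operatorname{sgn}(g_{\theta_0,j})\,\nabla_\theta g_{\theta_0,j}.\tag{4}$$

We take (4) as the definition of $\mathcal I$. Our upper bounds hold for every minimizer $\theta_\varepsilon$.

## 3 Optimality of the Adversarial Influence Function

Formula (4) assumes that the adversary follows the sign of the gradient. Its accuracy therefore depends on how many coordinates of the gradient are small. We measure this in the manner of Mammen and Tsybakov [15].

**Definition 3.1 (Margin exponent).** An $L$-regular problem has *margin exponent* $a$ if

$$\frac1m\sum_{j=1}^m\mathbb P(|g_{\theta_0,j}|\le t)\le Lt^a\qquad\text{for all }t>0.$$

The condition is empty for $a=0$. It holds with $a=1$ when each coordinate has a bounded density.

**Theorem 3.1.** *Let $a\in[0,2]$ and $\nu=2a/(a+2)$.*

*I. For every $L$-regular problem with margin exponent $a$ and $\varepsilon\le1/C$,*

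$$\|\theta_\varepsilon-\theta_0-\varepsilon\mathcal I\|\le C\varepsilon^{1+\nu},\qquad\Big|\mathcal S_\varepsilon-\frac{\varepsilon^2}2\mathcal I^TH\mathcal I\Big|\le C\varepsilon^{2+\nu}.$$

*II. There is an absolute constant $c>0$ such that, for every fixed rational $\varepsilon\in(0,1]$, it is NP-hard to approximate $\theta_\varepsilon$ within $c\varepsilon^{1+\nu}$, or $\mathcal S_\varepsilon$ within $c\varepsilon^{2+\nu}$. This holds for $3$-regular problems with margin exponent $a$, a scalar parameter, and a single data point at which no coordinate of $g_{\theta_0}$ vanishes.*

For $a=1$, the optimal error is thus $\varepsilon^{5/3}$, and the AIF attains it. For $a=0$, no efficient method beats the trivial answer $\theta_0$ by more than a constant factor.

**Remark 1.** This is consistent with [10, Theorem 4.1], where the problem is fixed and $\varepsilon\to0$. The case $a=0$ shows that the nonvanishing of the gradient assumed there gives no uniform remainder bound, either for the AIF or for any efficient replacement.

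## 4 Beyond the Adversarial Influence Function

The hard instances of Theorem 3.1 place their small gradient coordinates at chosen positions. Noise in the data prevents this.

**Definition 4.1 (Diffuse gradients).** A random vector $h\in\mathbb R^m$ is *$\kappa$-diffuse* if, for every $j$, the conditional law of $h_j$ given the other coordinates has a density bounded by $\kappa$. An $L$-regular problem is *diffuse* if $g_\theta$ is $L$-diffuse for every $\theta\in\Theta$.

A Gaussian vector with covariance at least $\sigma^2I$ is $1/\sigma$-diffuse, and so is its sum with any independent vector. The condition therefore holds for multi-output regression with Gaussian output noise and well-conditioned $W_\theta$. When $A_\theta$ is well conditioned, it also holds for arbitrary data after the randomized smoothing studied in [10, Section 5.2].

### 4.1 The landscape of the inner maximization

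Given a vector $h$, a symmetric matrix $K$ with zero diagonal, and a tolerance $\gamma>0$, define

$$V_\gamma(s):=\frac1\gamma\sum_{j=1}^m\big(-s_j(h+Ks)_j-\gamma\big)_+,\qquad s\in\{\pm1\}^m.$$

This quantity vanishes exactly when no single flip increases $h^Ts+\frac12s^TKs$ by more than $2\gamma$.

**Theorem 4.1.** *There is an absolute constant $C_0$ such that, for every $\kappa$-diffuse $h$, every nonrandom $K$ as above, and every $\gamma>0$,*

$$\mathbb E\sum_{s,s'\in\{\pm1\}^m}\exp\big(\operatorname{dist}(s,s')-V_\gamma(s)-V_\gamma(s')\big)\le\exp\big(C_0(\kappa^2\|K\|^2+\kappa\gamma)m\big).$$

Letting $\gamma\to0$ gives two consequences for the local maxima under single flips. Their expected number is at most $\exp(C_0\kappa^2\|K\|^2m)$. Moreover, with probability at least $1-e^{-t}$, all of them lie within Hamming distance $C_0\kappa^2\|K\|^2m+t$ of the global maximum. This is in line with the observation of Madry et al. [14] that different local maxima of the inner problem have similar losses.

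**Remark 2.** The order $\|K\|^2m$ is sharp. Let $K$ be $\varepsilon$ times the adjacency matrix of a perfect matching, and let $h$ be uniform on $[-1,1]^m$. Independently for each matched pair, both $(+,+)$ and $(-,-)$ are stable with probability $\varepsilon^2$.

### 4.2 Gaining one order

An *attack rule* is a measurable map $s=s(x,y)\in\{\pm1\}^m$. Its Newton step at $\theta$ is

$$\mathcal N(\theta,s):=\theta-H^{-1}\big(\nabla R_0(\theta)+\varepsilon\,\mathbb E\nabla\phi_s(\theta)\big),\tag{5}$$

where $s$ is held fixed in the differentiation. We regard standard training as solved: $\theta_0$ and $H$ are given, and $R_0$ and its gradient can be evaluated.

**Algorithm 1.**

1. Set $\theta^{(1)}=\theta_0+\varepsilon\mathcal I$.
2. Given $(x,y)$, start from $s=\operatorname{sgn}(g_{\theta^{(1)}})$. While some $j$ satisfies $s_j(g_{\theta^{(1)}}+K_{\theta^{(1)}}s)_j<-\varepsilon^2$, flip the first such coordinate. Call the result $\hat s(x,y)$.
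3. Output $\theta^{(2)}=\mathcal N(\theta^{(1)},\hat s)$.

**Theorem 4.2.** *For every diffuse $L$-regular problem with $\varepsilon\le1/C$,*

$$\|\theta^{(1)}-\theta_\varepsilon\|\le C\varepsilon^2,\qquad\|\theta^{(2)}-\theta_\varepsilon\|\le C\varepsilon^3,\qquad\big|R_0(\theta^{(2)})-R_0(\theta_0)-\mathcal S_\varepsilon\big|\le C\varepsilon^4.$$

*Step 2 makes at most $Lm/\varepsilon$ flips per sample. If the expectations in (4) and (5) are replaced by averages over two independent batches of $\lceil\varepsilon^{-4}\rceil$ samples, the bounds hold with probability at least $0.9$.*

**Example 4.1.** The bound for the AIF cannot be improved. Let $l=\frac12(y-\theta)^2+\frac12(x-\theta)^2$, with $y=1$ and $x$ uniform on $[-1,1]$. Then $\theta_\varepsilon=1/(2+\varepsilon)$, whereas $\theta^{(1)}=1/2-\varepsilon/4$.

### 4.3 Hardness of the next order

**Theorem 4.3.** *There is an absolute constant $c>0$ such that, for every fixed rational $\varepsilon\in(0,1]$, it is NP-hard to approximate $\theta_\varepsilon$ within $c\varepsilon^3$, or $\mathcal S_\varepsilon$ within $c\varepsilon^4$. This holds for $3$-regular problems with a scalar parameter in which the coordinates of $g_\theta$ are independent and have densities bounded by $1$.*

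The instances are least-squares location models whose data are explicit affine images of independent, piecewise uniform variables. Everything that Algorithm 1 requires is available for them in polynomial time, so Theorems 4.2 and 4.3 concern the same computational problem.

The obstacle in the reduction is that the coordinates with small gradient form a random set of density about $\varepsilon^2$, while the Hessian must be chosen in advance. We build a Hessian of bounded norm whose restriction to such a random set encodes a given graph. Most of its nonzero couplings are equal. A small pseudorandom fraction have the opposite sign and a larger size. These keep the operator norm bounded, yet they are rarely seen by the random set.

## 5 Further Extensions

The lower bound of Theorem 3.1 already applies to empirical risks, since it uses a single data point. The lower bound of Theorem 4.3 also survives sampling. Let $\hat\theta_\varepsilon$ minimize the empirical version of (1) on $n$ independent samples.

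**Corollary 5.1.** *There are absolute constants $c',C'>0$ with the following property. Fix a rational $\varepsilon\in(0,1]$ and let $n=\lceil C'\varepsilon^{-6}\rceil$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm approximates $\hat\theta_\varepsilon$ within $c'\varepsilon^3$, with probability at least $0.9$ over the sample, on all the problems of Theorem 4.3.*

## 6 Conclusions and Future Work

A small attack size postpones the hardness of robust optimization only to a finite order. Under a margin condition with exponent at most two, the AIF already reaches that order. Under diffuse gradients it falls one order short, and local search closes the gap.

Two questions remain. First, the densities in Theorem 4.3 are bounded but vary on the scale $\varepsilon^2$. We do not know whether Gaussian gradients admit a more accurate efficient algorithm. Second, our lower bounds carry over to every larger class of losses, but our upper bounds use the quadratic form (2). It would be interesting to extend Theorem 4.1 to losses whose input Hessian depends on the input.

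# Appendix

## A Omitted Proofs

### A.1 Proof of Theorem 3.1, part I

The gradient and Hessian of each $\phi_s$ have norm at most $2L+\bar\zeta$. By (3), the function $R_\varepsilon-R_0$ is $3L\varepsilon$-Lipschitz. Strong convexity of $R_0$ and the inequality $R_\varepsilon(\theta_\varepsilon)\le R_\varepsilon(\theta_0)$ then give

$$\|\theta_\varepsilon-\theta_0\|\le6L^2\varepsilon.\tag{6}$$

In particular, $\theta_\varepsilon$ is an interior point when $\varepsilon\le1/C$. Let $\mathcal O=\mathcal O(x,y)$ be the set of maximizers of $s\mapsto\phi_s(\theta_\varepsilon)$. For an attack rule $s$, put

$$\rho(s):=\frac1m\,\mathbb E\max_{s^*\in\mathcal O}\operatorname{dist}(s,s^*).$$

**Lemma A.1.** *If $\|\theta-\theta_0\|\le7L^2\varepsilon$, then every attack rule $s$ satisfies*

$$\|\mathcal N(\theta,s)-\theta_\varepsilon\|\le C\varepsilon\big(\|\theta-\theta_\varepsilon\|+\rho(s)+\varepsilon^2\big).$$

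*Proof.* Suppose that $s$ and $s^*$ differ in $fm$ coordinates. Then $\|s-s^*\|\,\|s+s^*\|\le4m\sqrt f$, so

$$\|\nabla\phi_s-\nabla\phi_{s^*}\|\le2Lf+2\bar\zeta+2L\varepsilon\sqrt f\le3Lf+2\bar\zeta+L\varepsilon^2.$$

Every directional derivative of $R_\varepsilon$ at $\theta_\varepsilon$ is nonnegative. By dominated convergence, this means that for every unit vector $v$,

$$v^T\nabla R_0(\theta_\varepsilon)+\varepsilon\,\mathbb E\max_{s^*\in\mathcal O}v^T\nabla\phi_{s^*}(\theta_\varepsilon)\ge0.$$

Let $\Gamma=\nabla R_0+\varepsilon\,\mathbb E\nabla\phi_s$. Taking $v$ opposite to $\Gamma(\theta_\varepsilon)$ and combining the two displays gives $\|\Gamma(\theta_\varepsilon)\|\le3L\varepsilon(\rho(s)+\varepsilon^2)$. On the ball of radius $7L^2\varepsilon$ around $\theta_0$, the Jacobian of $\Gamma$ is within $C\varepsilon$ of $H$. The lemma follows from

$$\mathcal N(\theta,s)-\theta_\varepsilon=H^{-1}\big[H(\theta-\theta_\varepsilon)-\Gamma(\theta)+\Gamma(\theta_\varepsilon)\big]-H^{-1}\Gamma(\theta_\varepsilon).\qquad\square$$

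**Lemma A.2.** *Let $s^0=\operatorname{sgn}(g_{\theta_0})$. With margin exponent $a\in[0,2]$ we have $\rho(s^0)\le C\varepsilon^\nu$. For a diffuse problem we have $\rho(s^0)\le C\varepsilon$.*

*Proof.* Write $g=g_{\theta_0}$, $K=K_{\theta_\varepsilon}$ and $p=Ks^0$, so that $\|p\|^2\le L^2\varepsilon^2m$. For $s^*\in\mathcal O$, let $\Delta=s^*-s^0$ have support $D$. The optimality of $s^*$ and (6) give

$$0\le g_{\theta_\varepsilon}^T\Delta+p^T\Delta+\tfrac12\Delta^TK\Delta\le2\sum_{j\in D}\big(-|g_j|+6L^2\varepsilon(L+\zeta_j)+|p_j|+L\varepsilon\big).$$

For $t\ge7L^3\varepsilon$, we divide by two and add $t|D|$ to both sides to obtain

$$t|D|\le\sum_{j=1}^m\big(2t+|p_j|-|g_j|\big)_++tm\bar\zeta.\tag{7}$$

The right side does not depend on $s^*$.

Since $|p_j|\le t+p_j^2/t$, the $j$-th summand is at most $3t\,\mathbf 1\{|g_j|\le3t\}+p_j^2/t$. The margin condition therefore gives

$$\rho(s^0)\le3L(3t)^a+L^2\varepsilon^2/t^2+\varepsilon^2.$$

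Taking $t=7L^3\varepsilon^{2/(a+2)}$ proves the first claim.

For the second claim, note that $p_j$ is a function of $(g_i)_{i\ne j}$, because $K_{jj}=0$. Given these coordinates, the $j$-th summand in (7) has expectation at most $L(2t+|p_j|)^2$. Hence $\rho(s^0)\le9Lt+\varepsilon^2$, and we take $t=7L^3\varepsilon$. $\square$

By (4) and (5), $\mathcal N(\theta_0,s^0)$ is within $L^2\varepsilon^2$ of $\theta_0+\varepsilon\mathcal I$. Lemma A.1 and (6) yield

$$\|\theta_\varepsilon-\theta_0-\varepsilon\mathcal I\|\le C\varepsilon\big(\varepsilon+\rho(s^0)\big).\tag{8}$$

As $\nu\le1$, Lemma A.2 gives the first bound of the theorem. The second follows from the first and the Taylor expansion $\mathcal S_\varepsilon=\frac12(\theta_\varepsilon-\theta_0)^TH(\theta_\varepsilon-\theta_0)+O(\varepsilon^3)$. $\square$

### A.2 Proof of Theorem 3.1, part II

We use the following known result. It follows from the APX-hardness of maximum independent set in degree three [1, 7], the PCP theorem [3], and the bound $\alpha\ge N/4$.

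**Lemma A.3.** *There is $\delta_0\in(0,1)$ such that it is NP-hard to approximate, within $\delta_0N$, the independence number $\alpha$ of an $N$-vertex graph of maximum degree three.*

Both of our reductions use one family of models. Let $J$ be symmetric with zero diagonal and $\|J\|\le1/2$. Put $A=I+J$, $z=A^{-1}\mathbf 1$, $\Theta=[-2,2]$, and

$$l(\theta,x,y)=\frac12(y-\theta)^2+\frac1{2m}(x-\theta z)^TA(x-\theta z).$$

For a bounded random vector $u$, let $x=A^{-1}(u-\varepsilon J\mathbf 1)$. Then

$$g_\theta=u-\varepsilon J\mathbf 1-\theta\mathbf 1,\qquad H=1+\mathbf 1^TA^{-1}\mathbf 1/m\in[1,3].\tag{9}$$

We take $y$ to be constant, so $R_0'(\theta)=H\theta-y-\mathbb E\mathbf 1^Tx/m$. Given $\bar\theta\in(0,1]$, we choose $y$ so that $\theta_0=\bar\theta-\varepsilon/H$. The problem is then $3$-regular with $\zeta_j=0$.

Substituting $s=\mathbf 1-2\cdot\mathbf 1_T$ for $T\subseteq[m]$ in (3) gives

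$$R_\varepsilon(\theta)=\text{const}+\frac H2(\theta-\bar\theta)^2+\frac{2\varepsilon}m\,\mathbb E\max_TF_\theta(T),\qquad F_\theta(T):=\sum_{j\in T}(\theta-u_j)+\varepsilon\sum_{i,j\in T}J_{ij}.$$

Define $\tau$ by the first of the following identities, from which the second follows:

$$\theta_\varepsilon=\bar\theta-\frac{2\varepsilon}H\tau,\qquad\mathcal S_\varepsilon=\frac{\varepsilon^2}{2H}(1-2\tau)^2.\tag{10}$$

**Lemma A.4.** *Let $n_-,n_+$ be integrable random variables, and let $r\ge2\varepsilon\,\mathbb En_+/m$. Suppose that for every $\theta\in[\bar\theta-r,\bar\theta]$, every maximizer of $F_\theta$ has size between $n_-$ and $n_+$. Then $\mathbb En_-\le m\tau\le\mathbb En_+$.*

*If also $\mathbb En_+\le m/4$, then an approximation of $\theta_\varepsilon$ within $\varepsilon\eta$, or of $\mathcal S_\varepsilon$ within $\varepsilon^2\eta$, determines $\tau$ within $3\eta$.*

*Proof.* The function $\Psi(\theta)=\mathbb E\max_TF_\theta(T)$ is convex. Its left and right derivatives are the expected smallest and largest sizes of a maximizer, and they lie in $[0,m]$. Hence the minimizer of $R_\varepsilon$ over $\mathbb R$ lies in $[\bar\theta-2\varepsilon,\bar\theta]\subset\Theta$, and $m\tau\in\partial\Psi(\theta_\varepsilon)$.

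Since $\theta_\varepsilon\le\bar\theta$, we get $0\le m\tau\le\Psi'_+(\bar\theta)\le\mathbb En_+$. Then (10) gives $\theta_\varepsilon\ge\bar\theta-r$, so $m\tau\ge\Psi'_-(\theta_\varepsilon)\ge\mathbb En_-$. For the last claim, the two functions of $\tau$ in (10) are decreasing on $[0,1/4]$, with slopes of magnitude at least $\varepsilon/3$ and $\varepsilon^2/3$. $\square$

Now let $G$ be a graph as in Lemma A.3, and let $b=5\lceil(4/\varepsilon)^{a/(a+2)}\rceil$. Attach $b^2$ new leaves to each vertex. The vertices and leaves index the $m=N(b^2+1)$ coordinates. Let $J$ equal $-1/12$ on the edges of $G$, $-1/(4b)$ on the new edges, and zero elsewhere. Each of the two parts has norm at most $1/4$. Set $u_j=0$ on the original vertices and $u_j=1$ on the leaves, and take $\bar\theta=\varepsilon/8$.

We first check the margin condition. Since $\theta_0<0$, equation (9) gives $g_{\theta_0,j}\ge\varepsilon b/4$ on the original vertices and $g_{\theta_0,j}\ge1$ on the leaves. For $t<1$, the fraction of coordinates with $|g_{\theta_0,j}|\le t$ is therefore zero unless $t\ge\varepsilon b/4$. In that case it is at most $b^{-2}\le(\varepsilon b/4)^a\le t^a$. For $t\ge1$ there is nothing to check.

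Take $r=\varepsilon/10$ and $\theta\in[\bar\theta-r,\bar\theta]$. Removing a leaf from $T$ increases $F_\theta(T)$. If $T$ has no leaves, then $F_\theta(T)$ equals $\theta|T|$ minus $\varepsilon/6$ times the number of edges inside $T$. As $0<\theta<\varepsilon/6$, the maximizers are exactly the maximum independent sets of $G$.

Since $\alpha/m\le1/26$, Lemma A.4 applies with $n_-=n_+=\alpha$ and gives $m\tau=\alpha$. Finally, $m\le401N\varepsilon^{-\nu}$. Either approximation in the theorem thus determines $\alpha$ within $1203cN$, and we take $c=\delta_0/1203$. $\square$

In this example $\theta_0+\varepsilon\mathcal I=\bar\theta$. By (10), the bounds of part I are therefore attained, with no complexity assumption.

### A.3 Proof of Theorem 4.1

We begin with a deterministic inequality.

**Lemma A.5.** *For $k\ge1$, summing over all $\sigma\in\{0,\pm1\}^m$ with exactly $k$ nonzero entries,*

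$$\sum_\sigma\prod_{j:\sigma_j\ne0}\big(|(K\sigma)_j|+2\gamma\big)\le\frac{4^k}{k!}\Big(\|K\|\sqrt{m(k-1)}+\gamma m\Big)^k.$$

*Proof.* Each $\sigma$ is described by $k!$ ordered lists $(j_1,\chi_1),\dots,(j_k,\chi_k)$ of distinct indices and their signs. For such a list, put

$$p_i=\gamma+\Big|\sum_{t<i}K_{j_ij_t}\chi_t\Big|,\qquad q_i=\gamma+\Big|\sum_{t>i}K_{j_ij_t}\chi_t\Big|.$$

The diagonal of $K$ vanishes. Hence, for any $\eta>0$, the Cauchy–Schwarz inequality gives

$$|(K\sigma)_{j_i}|+2\gamma\le p_i+q_i\le\sqrt{(\eta+p_i^2/\eta)(\eta+q_i^2/\eta)}.$$

The product over $i$ is thus at most the average of $\prod_i(\eta+p_i^2/\eta)$ and $\prod_i(\eta+q_i^2/\eta)$. Reversing the list exchanges these two products. The sum in the lemma is therefore at most

$$\frac1{k!}\sum_{\text{lists}}\ \prod_{i=1}^k(\eta+p_i^2/\eta).$$

The $i$-th factor depends only on the first $i$ entries of the list. Fix the first $i-1$ entries, which describe a vector of norm $\sqrt{i-1}$. Then $\sum_{j_i}p_i^2\le B^2$, where $B=\gamma\sqrt m+\|K\|\sqrt{k-1}$. With $\eta=B/\sqrt m$, the sum of the $i$-th factor over $(j_i,\chi_i)$ is at most $2(\eta m+B^2/\eta)=4B\sqrt m$. Summing out the entries from last to first proves the lemma. $\square$

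Define

$$\Sigma:=\sum_{\sigma\in\{0,\pm1\}^m}\ \prod_{j:\sigma_j\ne0}2e\kappa\big(|(K\sigma)_j|+2\gamma\big).$$

We first bound $\Sigma$, and then show that the expectation in the theorem is at most $\Sigma^2$.

**Bounding $\Sigma$.** Let $X=16e^2\kappa\|K\|\sqrt m$ and $Y=16e\kappa\gamma m$. Lemma A.5, together with $(p+q)^k\le(2p)^k+(2q)^k$ and $k!\ge(k/e)^k$, gives

$$\Sigma\le e^Y+\sum_{k\ge2}X^kk^{-k/2}.$$

The term with $k=2i$ is at most $c_i:=X^{2i}/i!$. The term with $k=2i+1$ is at most $\sqrt{c_ic_{i+1}}\le(c_i+c_{i+1})/2$. Thus the series is at most $2(e^{X^2}-1)\le e^{2X^2}-1$, and

$$\Sigma\le e^{Y+2X^2}.\tag{11}$$

**Comparing the first and second moments.** Let $\psi(t)=\min\{1,e^{1+t/\gamma}\}$. For all real $p$ and $q$,

$$\int_{\mathbb R}\psi(t+p)\,\psi(-t-q)\,dt\le|p-q|+4\gamma.\tag{12}$$

Indeed, the regions $t<-p-\gamma$ and $t>-q+\gamma$ contribute at most $\gamma$ each, and what remains has length at most $|p-q|+2\gamma$.

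We consider all subsystems with all nonrandom shifts of the field. For $U\subseteq[m]$, $v\in\mathbb R^m$ and $s\in\{\pm1\}^U$, put

$$W_{U,v}(s)=\prod_{j\in U}\psi\Big(s_j\Big(h_j+v_j+\sum_{i\in U}K_{ji}s_i\Big)\Big),$$

$$Z_{U,v}=\sum_sW_{U,v}(s),\qquad Q_{U,v}=\sum_{s,s'}e^{\operatorname{dist}(s,s')}W_{U,v}(s)W_{U,v}(s').$$

Since $W_{[m],0}=e^{-V_\gamma}$, our goal is to bound $\mathbb EQ_{[m],0}$. Let $Z^*=\sup_{U,v}\mathbb EZ_{U,v}$. We have $1\le Z^*\le2^m$, because $Z_{\emptyset,v}=1$ and $\psi\le1$.

A pair $(s,s')$ is determined by $\sigma=(s-s')/2$, extended by zero outside $U$, and by the common values of $s$ and $s'$ on $U\setminus D$, where $D$ is the support of $\sigma$. Fix such a pair. In $W_{U,v}(s')$, bound the factors with $j\notin D$ by one.

Each remaining factor depends on a single coordinate of $h$. For $j\in D$, the two factors involving $h_j$ have the form of the integrand in (12), with $|p-q|=2|(K\sigma)_j|$. We integrate out the coordinates in $D$ one at a time, each conditionally on all the others. As $h$ is $\kappa$-diffuse, coordinate $j$ contributes at most $2\kappa(|(K\sigma)_j|+2\gamma)$. This bound is nonrandom and does not depend on the common values.

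What remains is $W_{U\setminus D,\,v+K\sigma}$, evaluated at the common values. Its expectation, summed over those values, is $\mathbb EZ_{U\setminus D,\,v+K\sigma}\le Z^*$. Including the weight $e^{|D|}$ and summing over $\sigma$, we obtain

$$\mathbb EQ_{U,v}\le Z^*\,\Sigma\qquad\text{for all }U,v.$$

On the other hand, $(\mathbb EZ_{U,v})^2\le\mathbb EZ_{U,v}^2\le\mathbb EQ_{U,v}$. Taking the supremum gives $(Z^*)^2\le Z^*\Sigma$, and so $Z^*\le\Sigma$. Therefore $\mathbb EQ_{[m],0}\le\Sigma^2$, and (11) completes the proof. $\square$

### A.4 Proof of Theorem 4.2

By (8) and Lemma A.2, we have $\|\theta^{(1)}-\theta_\varepsilon\|\le C_1\varepsilon^2$ for some $C_1\ge1$. This is the only property of $\theta^{(1)}$ used below. We apply Theorem 4.1 with

$$h=g_{\theta^{(1)}},\qquad K=K_{\theta^{(1)}},\qquad\kappa=L,\qquad\gamma=2LC_1\varepsilon^2.$$

Jensen's inequality gives

$$\mathbb E\max_{s,s'}\big[\operatorname{dist}(s,s')-V_\gamma(s)-V_\gamma(s')\big]\le C\varepsilon^2m.\tag{13}$$

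The stopping rule ensures that $V_\gamma(\hat s)=0$. Any $s^*\in\mathcal O$ satisfies $s_j^*(g_{\theta_\varepsilon}+K_{\theta_\varepsilon}s^*)_j\ge0$ for every $j$. With $p=(K_{\theta^{(1)}}-K_{\theta_\varepsilon})s^*$, it follows that

$$-s_j^*(h+Ks^*)_j\le\gamma/2+\gamma\zeta_j+|p_j|.$$

Removing the diagonal of a matrix at most doubles its norm, so $\|p\|\le\gamma\varepsilon\sqrt m$. Using $(|p_j|-\gamma/2)_+\le p_j^2/\gamma$, we get

$$V_\gamma(s^*)\le\sum_j\big(\zeta_j+p_j^2/\gamma^2\big)\le m(\bar\zeta+\varepsilon^2).$$

Thus (13) gives $\rho(\hat s)\le C\varepsilon^2$, and Lemma A.1 gives $\|\theta^{(2)}-\theta_\varepsilon\|\le C\varepsilon^3$. On the segment between these two points we have $\|\nabla R_0\|\le C\varepsilon$, which yields the bound for $\mathcal S_\varepsilon$.

The starting point of step 2 maximizes the linear part of $h^Ts+\frac12s^TKs$. The objective can therefore increase by at most $\|K\|m\le L\varepsilon m$ in total. Each flip increases it by more than $2\varepsilon^2$, which bounds the number of flips.

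Finally, the random vectors averaged in (4) and (5) have norm at most $2L+\bar\zeta$. Each is the sum of a vector of norm at most $2L$ and a vector of norm at most $\bar\zeta$. An average of $n\ge\varepsilon^{-4}$ copies thus has expected error at most $2L/\sqrt n+2\varepsilon^2\le C\varepsilon^2$. In the algorithm, this error is multiplied by $\varepsilon H^{-1}$. By Markov's inequality, each batch changes the corresponding output by at most $C\varepsilon^3$ with probability at least $0.95$. The argument above applies conditionally on the first batch, which proves the last claim. $\square$

### A.5 Proof of Theorem 4.3

We use the family of Section A.2. Fix a rational $\beta>0$, an integer $\lambda\ge4$ and a prime $q$ such that

$$2\beta+e^{-\lambda}+16\lambda^2/q\le\delta_0/2.\tag{14}$$

These are absolute constants. Let $b$ be the smallest power of $q$ with $b\ge10q\lambda/(\beta\varepsilon)$, and put $w=\varepsilon/(10qb)$. Then

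$$\lambda/b^2\le\beta w,\qquad\varepsilon b\le10q^2\lambda/\beta.\tag{15}$$

**The Hessian.** Let $\mathbb F$ be the coordinate space over $\mathbb F_q$ with $b^2$ elements, and let $\omega$ be a primitive $q$-th root of unity. For $\xi,\xi'\in\mathbb F$, define

$$M_{\xi\xi'}=q\,\mathbf 1\{\xi\cdot\xi'=1\}-1=\sum_{t=1}^{q-1}\omega^{t(\xi\cdot\xi'-1)}.$$

Each summand is $b$ times a unitary matrix, so $\|M\|\le qb$.

Let $G$ be a graph as in Lemma A.3, and let $G^+$ be its adjacency matrix plus the identity, so that $\|G^+\|\le4$. Index the $m=Nb^2$ coordinates by pairs $(v,\xi)\in[N]\times\mathbb F$, and say that $(v,\xi)$ lies *over* $v$. Let $J$ be $(G^+\otimes M)/(10qb)$ with its diagonal set to zero. Then

$$\|J\|\le\frac{4qb+q}{10qb}\le\frac12.$$

Call two distinct coordinates *neighbors* if they lie over equal or adjacent vertices. Neighbors $(v,\xi)$ and $(v',\xi')$ are *special* if $\xi\cdot\xi'=1$. Thus $\varepsilon J_{ij}$ equals $(q-1)w$ for special neighbors, $-w$ for other neighbors, and zero otherwise. Each coordinate has at most $4b^2/q$ special neighbors.

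**The data.** Declare each coordinate *active*, independently, with probability $\lambda/b^2$. Let $u_j$ be uniform on $[0,\beta w]$ if $j$ is active. Otherwise let it be uniform on $[u_*,u_*+1]$, where $u_*=1+8b^2w$. By (15), the density of $u_j$ is at most one, and $u_*$ is bounded by an absolute constant. By (9), $g_\theta$ has the properties stated in the theorem. Take $\bar\theta=w$. The instance can be written down in time polynomial in $N$.

**The optimal attacks.** Let $r=\beta w$, let $\theta\in[\bar\theta-r,\bar\theta]$, and let $T$ maximize $F_\theta$. Removing an inactive coordinate from $T$ would increase $F_\theta$ by at least $u_*-w-2(4b^2/q)qw=1-w>0$. So $T$ contains only active coordinates. Every active coordinate satisfies

$$(1-2\beta)w\le\theta-u_j\le w.$$

Let $\mathcal B$ be the set of active coordinates that have an active special neighbor, and let $N_0$ be the number of vertices with no active coordinate over them. Then

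$$\mathbb E|\mathcal B|\le m\cdot\frac{4b^2}q\cdot\frac{\lambda^2}{b^4}=\frac{4\lambda^2}qN,\qquad\mathbb EN_0\le e^{-\lambda}N.\tag{16}$$

A coordinate $j\in T\setminus\mathcal B$ has no neighbor in $T$. Indeed, no such neighbor could be special, so removing $j$ would increase $F_\theta$ by at least $2w-w>0$. The elements of $T\setminus\mathcal B$ therefore lie over distinct, nonadjacent vertices, and

$$|T|\le n_+:=\alpha+|\mathcal B|,\qquad F_\theta(T)\le F_\theta(T\cap\mathcal B)+w|T\setminus\mathcal B|.$$

For a lower bound on $|T|$, start with a maximum independent set of $G$. Delete the vertices with no active coordinate over them. Also delete the at most $4|\mathcal B|$ vertices that are equal or adjacent to a vertex with an element of $\mathcal B$ over it. Choose one active coordinate over each remaining vertex, and add these coordinates to $T\cap\mathcal B$. The added coordinates have no neighbors in the resulting set $T'$, so

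$$F_\theta(T')\ge F_\theta(T\cap\mathcal B)+(1-2\beta)w\,(\alpha-N_0-4|\mathcal B|).$$

Since $F_\theta(T)\ge F_\theta(T')$, we conclude that

$$|T|\ge n_-:=\alpha-2\beta N-N_0-4|\mathcal B|.$$

**Recovering $\alpha$.** By (14) and (16), $\mathbb En_+\le2N\le m/4$. Moreover, $2\varepsilon\,\mathbb En_+/m\le4/b^2\le r$, by (15) and $\lambda\ge4$. Lemma A.4 therefore applies, and together with (14) and (16) it gives

$$|m\tau-\alpha|\le\delta_0N/2.$$

Either approximation in the theorem determines $m\tau$ within $3c\varepsilon^2b^2N$. By (15), this is at most $\delta_0N/2$ for a sufficiently small absolute constant $c$. We then know $\alpha$ within $\delta_0N$, and Lemma A.3 completes the proof. $\square$

### A.6 Proof of Corollary 5.1

Consider the instance of Section A.5. At $\theta_\varepsilon$ the optimal attack $s^*$ is almost surely unique, because $u$ has a density. The robust loss of one sample is then differentiable at $\theta_\varepsilon$, with derivative

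$$H\theta_\varepsilon-y-\mathbf 1^T(x+\varepsilon s^*)/m.$$

This derivative has mean zero by the optimality of $\theta_\varepsilon$. Its variance is bounded by an absolute constant, since $|\mathbf 1^T(x-\mathbb Ex)|/m\le2(u_*+1)$ and $|\mathbf 1^Ts^*|\le m$.

The empirical robust risk is $1$-strongly convex. Hence $|\hat\theta_\varepsilon-\theta_\varepsilon|$ is at most the absolute value of the average of $n$ such derivatives. Let $c$ be the constant of Theorem 4.3. For $C'$ large, Chebyshev's inequality gives $|\hat\theta_\varepsilon-\theta_\varepsilon|\le c\varepsilon^3/2$ with probability at least $0.9$. With $c'=c/2$, the supposed algorithm would approximate $\theta_\varepsilon$ within $c\varepsilon^3$ with probability at least $0.8$. By Theorem 4.3, this implies $\mathrm{NP}\subseteq\mathrm{BPP}$. $\square$
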